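# The observed eigengap controls invariant subspaces of large non-normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric matrix, the Davis–Kahan theorem bounds the error of an estimated eigenvector by the ratio of noise to eigengap. For large non-normal matrices, no bound in terms of the population eigengap is possible. We show that under random noise the *observed* eigengap gives one. If $\|M\|\le1$ and the two largest observed eigenvalues have moduli $a>b$, the leading eigenvector has error at most $(\text{noise}/\text{gap})^\theta$, up to a logarithm, where $\theta=1-\log a/\log b$. The constant is free of the dimension, and nothing is assumed about rank, Jordan structure or conditioning. For a fixed gap we find the minimax rate for invariant subspaces, including its logarithmic factor. The Wald test for eigenvector centralities keeps its asymptotic level in every dimension if $a^2>b$, and can fail if $a^2<b$. The noise must have independent rows or columns and a Gaussian component, which the researcher may add.

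## 1. Introduction

This paper proves a Davis–Kahan theorem for non-normal matrices of arbitrary size and uses it to determine when standard errors for the centralities of a large directed network can be trusted.

Simons (2023) extends the eigenvector tests of Tyler (1981) to non-diagonalizable matrices of fixed size. That paper also proposes that the eigengap governs convergence rates at any size, as it does for symmetric matrices (Davis and Kahan, 1970; Yu, Wang and Samworth, 2015), and leaves a detailed study of large matrices open. Example 1 below shows that the population eigengap cannot play this role. Once the size exceeds a multiple of $\log T$, a gap of $1/2$ does not guarantee consistent estimation from $T$ observations.

The observed eigengap behaves differently. Any part of $M$ that can amplify noise into a large eigenvector error also amplifies it into large observed eigenvalues, which close the gap. An open gap therefore limits the amplification. We determine this limit and obtain from it a convergence rate, a matching lower bound and a sharp criterion for the Wald test.

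Deterministic bounds for non-normal matrices need more than eigenvalues. They involve the Sylvester separation (Stewart, 1973; Sun, 1991), pseudospectra (Karow and Kressner, 2014) or eigenvector condition numbers (Lyu and Wang, 2022). Under random noise, Chen, Cheng and Fan (2021) and Cheng, Wei and Chen (2021) treat symmetric signals of low rank. Bordenave and Capitaine (2016) allow full rank, but assume a bounded resolvent up to a perturbation of bounded rank. That noise moves eigenvalues to the edge of the pseudospectrum is known for special families, such as Jordan matrices (Davies and Hager, 2009; Feldheim, Paquette and Zeitouni, 2015).

The closest results for arbitrary matrices concern the conjecture of Davies (2007). Banks, Kulkarni, Mukherjee and Srivastava (2021) bound the eigenvector condition number after a complex Gaussian perturbation. Banks, Garza-Vargas, Kulkarni and Srivastava (2020) and Jain, Sah and Sawhney (2021) treat real perturbations. Interpolating the complex bound would produce our exponent, multiplied by a power of the dimension. Our bound has no such factor.

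The proof borrows three ideas. Subharmonicity of the spectral radius (Vesentini, 1968) is applied along a complexified rotation of the noise, in the spirit of Herman (1983) and Carbery and Wright (2001). An inequality of Dedieu and Shub (2003) converts spectral radii into Frobenius norms. Second moments of characteristic polynomials, as in Basak and Zeitouni (2020) and Bordenave, Chafaï and García-Zelada (2022), connect the sample to the population.

## 2. Setup

### 2.1 Invariant subspaces

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho$ for the spectral radius. Eigenvalues are ordered by decreasing modulus. If $M\in\mathbb R^{p\times p}$ has $|\lambda_q|>|\lambda_{q+1}|$, its first $q$ eigenvalues define a real invariant subspace $\mathcal S_I(M)$. Choose an orthogonal matrix $R=[R_I\ R_J]$ such that $R_I$ spans it. Then
$$R^{\mathsf T}MR=\begin{bmatrix}\Lambda_I&\Lambda_{IJ}\\0&\Lambda_J\end{bmatrix}.\tag{2.1}$$
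Hats and tildes mark the same objects for $\hat M$ and $\tilde M$. The estimation error is
$$\mathrm{err}=\|\sin\Theta(\mathcal S_I(\hat M),\mathcal S_I(M))\|_F,$$
with $\mathrm{err}=\sqrt q$ if either subspace is undefined.

**Example 1.** On a basis $e_0,\dots,e_n$, let $M_\eta e_0=\frac12e_0+\eta e_1$, $M_\eta e_i=e_{i+1}$ for $1\le i<n$, and $M_\eta e_n=0$. The spectrum is $\{\frac12,0\}$ and the leading eigenvector is $(1,2\eta,4\eta,\dots,2^n\eta)$. For $\eta=2^{-n/2}$ it is nearly orthogonal to that of $M_0$. Yet the two matrices cannot be distinguished under Gaussian noise with standard deviation $\sigma\gg2^{-n/2}$. The same holds after adding a sufficiently small positive number to every entry. Hence the constant in the eigengap bound of Simons (2023, Theorem 7) cannot be uniform in the size.

### 2.2 Noise

Fix $K\ge1$ and put $\epsilon=\sigma\sqrt p$. For an average of $T$ observations, $\sigma$ is of order $T^{-1/2}$.

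**Assumption 1.** $\|M\|\le1$ and $\hat M=M+E$. The rows of $E$, or else its columns, are independent and centred, with covariance matrices at most $K^2\sigma^2I$.

The condition $\|M\|\le1$ only fixes the scale. We read the eigengap from a matrix $\tilde M$, which may be $\hat M$ itself.

**Assumption 2.** $\tilde M=M+\tilde E$ satisfies Assumption 1, and $\mathbb E\|\tilde E\|\le K\epsilon$. Moreover $\tilde E=\sigma G+E'$, where $G$ has independent standard normal entries and is independent of $E'$.

After enlarging $K$, this covers two cases.

1. If $E$ is Gaussian with row or column covariances between $\sigma^2I$ and $K^2\sigma^2I$, take $\tilde M=\hat M$.
2. For any $E$ in Assumption 1 with $\mathbb E\|E\|\le K\epsilon$, including discrete noise, the researcher can draw $G$ and take $\tilde M=\hat M+\sigma G$.

Some such condition is necessary. In Example 1, noise confined to the entry $\eta$ moves the eigenvector and leaves all eigenvalues unchanged.

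For $0<b<a\le1$, the event that a gap is observed is
$$\mathcal G=\{|\lambda_q(\tilde M)|\ge a,\ |\lambda_{q+1}(\tilde M)|\le b\}.$$
Throughout,
$$\delta=a-b,\qquad\theta=1-\frac{\log a}{\log b},\qquad x=\frac\epsilon\delta,\qquad L=\log\frac1x,$$
and we assume $x\le1/e$. Thus $x$ is the Davis–Kahan ratio of noise to gap, and $a=b^{1-\theta}$.

## 3. Davis–Kahan bounds from the observed eigengap

No constant in this section depends on $p$, $M$, $\sigma$ or $\alpha$. Appendix B contains the proofs.

### 3.1 Convergence rates

**Theorem 1.** *Under Assumptions 1 and 2, for every $\alpha\in(0,1)$,*
$$\mathbb P\big(\mathcal G\cap\{\mathrm{err}>C\alpha^{-C}\varrho\}\big)\le\alpha$$
*in each of the following cases.*

1. *$q=1$, $\hat M=\tilde M$ and $\varrho=(xL)^\theta$. Here $C$ depends only on $K$ and on positive lower bounds for $b$ and $\theta$.*
2. *$q\ge1$, $a<1$ and $\varrho=x^\theta L^{\,q-1-\theta/2}$. Here $C$ depends only on $K,q,a,b$.*

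The first case allows the gap to shrink. If $1-a\le\delta/L$, its rate is $O(xL)$. So when the leading observed eigenvalue is close to $\|M\|$ in modulus, the symmetric bound holds up to one logarithm.

The exponent can be read from the data. Put
$$\tilde\theta=1-\frac{\log\min\{|\lambda_q(\tilde M)|,1\}}{\log|\lambda_{q+1}(\tilde M)|}.$$

**Corollary 1.** *Under Assumptions 1 and 2, for each $\eta>0$ there are $c,C>0$, depending only on $K,q,\eta$, such that*
$$\mathbb P\big(|\lambda_q(\tilde M)|-|\lambda_{q+1}(\tilde M)|\ge\eta\ \text{ and }\ \mathrm{err}>\epsilon^{\tilde\theta-\eta}\big)\le C\epsilon^c.$$

Both results rest on the next theorem, which derives from the observed gap the kind of resolvent bound that perturbation theory usually assumes.

**Theorem 2.** *Suppose Assumption 2 holds. There are $c,C>0$ such that, if $x\le c$ and $\mathbb P(\mathcal G)\ge\alpha\ge x^c$, then with $r=b\exp\{C\delta\log(2/\alpha)/L\}$,*
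$$|\lambda_q(M)|\ge a-\delta/L,\qquad|\lambda_{q+1}(M)|<r,\qquad\sup_{|z|\ge r}\sigma\|(z-\Lambda_J)^{-1}\|_F\le1.$$
*The constants depend only on $K$, $q$, lower bounds for $b$ and $\theta$, and, when $q\ge2$, a lower bound for $\delta$.*

### 3.2 Optimality

**Theorem 3.** *Fix $q$ and $0<b<a<1$, and let $\hat M=\tilde M=M+\sigma G$. There are $c,C>0$ with the following property. If $x\le c$ and $p\ge CL$, then for every estimator $\hat{\mathcal S}$ of a $q$-dimensional subspace there is an entrywise nonnegative $M$ with $\|M\|\le1$ such that*
$$\mathbb P\Big(\mathcal G\cap\big\{\|\sin\Theta(\hat{\mathcal S},\mathcal S_I(M))\|_F\ge c\,x^\theta L^{\,q-1-\theta/2}\big\}\Big)\ge\tfrac14.$$

The rate in Theorem 1(2) is therefore minimax. In the construction, a Jordan block in $\Lambda_I$ produces the factor $L^{q-1}$, and Jordan blocks in $\Lambda_J$ produce the exponent $\theta$.

## 4. Hypothesis tests for network centralities

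Let $q=1$ and let $v=R_I$ be the vector of eigenvector centralities, with eigenvalue $\lambda$. Consider $H_0:\upsilon^{\mathsf T}v=0$ for a given $\upsilon\ne0$. For instance, $\upsilon=e_i-e_j$ states that two nodes are equally central. Let $\Omega$ be the covariance matrix of $\operatorname{vec}E$, and define
$$\mathrm{se}(h,v)^2=(v\otimes h)^{\mathsf T}\Omega(v\otimes h),\qquad\hat h^{\mathsf T}=\upsilon^{\mathsf T}\hat R_J(\hat\lambda-\hat\Lambda_J)^{-1}\hat R_J^{\mathsf T},\qquad t=\frac{\upsilon^{\mathsf T}\hat v}{\mathrm{se}(\hat h,\hat v)}.$$
Then $t^2$ is the Wald statistic of Simons (2023) for one restriction, computed in the basis (2.1). Let $h_0$ be the population version of $\hat h$, and put $Z=h_0^{\mathsf T}Ev/\mathrm{se}(h_0,v)$.

**Theorem 4.** *Fix $0<b<a<1$.*

1. *Let $a^2>b$. Take any sequence of models satisfying Assumptions 1 and 2 and $H_0$, with $\Omega\succeq\sigma^2I$ and $\epsilon\to0$. Then $(|t|-|Z|)\mathbf 1_{\mathcal G}\to0$ in probability.*
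2. *Let $a^2<b$. There is such a sequence, with $M$ nonnegative and $\hat M=\tilde M=M+\sigma G$, for which $\mathbb P(\mathcal G)\to1$ and*
$$|t|\rightsquigarrow\left|\frac{Y(Y+4)}{2Y+4}\right|,\qquad Y\sim N(0,1).$$
*The nominal 5% test then rejects with limiting probability above 12%.*

The proof is in Appendix C. The linear statistic $Z$ is standard normal for Gaussian noise. By Lyapunov's theorem it is asymptotically normal when $E$ averages $T\to\infty$ i.i.d. matrices with independent entries of bounded kurtosis. In these cases, part 1 bounds the limiting probability of observing the gap and falsely rejecting by the nominal level. Any estimator with $\|\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-I\|\to0$ in probability may replace $\Omega$.

Without the normalization $\|M\|\le1$, the criterion is that
$$|\lambda_1(\tilde M)|^2>|\lambda_2(\tilde M)|\,\|M\|$$
hold with a fixed relative margin. It can be checked from the data, since $\|\hat M\|$ differs from $\|M\|$ by at most $\|E\|$.

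## 5. Conclusion

Two observed eigenvalues and a norm determine the worst-case accuracy of an estimated invariant subspace in any dimension. They also determine whether the usual test for eigenvector centralities is uniformly valid. We have not settled the boundary case $a^2=b$, shrinking gaps for $q\ge2$, or noise that is dependent across both rows and columns.

## References

Banks, J., J. Garza-Vargas, A. Kulkarni and N. Srivastava (2020). Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930.

Banks, J., A. Kulkarni, S. Mukherjee and N. Srivastava (2021). Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.* 74.

Basak, A. and O. Zeitouni (2020). Outliers of random perturbations of Toeplitz matrices with finite symbols. *Probab. Theory Related Fields* 178.

Bordenave, C. and M. Capitaine (2016). Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.* 69.

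Bordenave, C., D. Chafaï and D. García-Zelada (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chen, Y., C. Cheng and J. Fan (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.* 49.

Cheng, C., Y. Wei and Y. Chen (2021). Tackling small eigen-gaps. *IEEE Trans. Inform. Theory* 67.

Davies, E. B. (2007). Approximate diagonalization. *SIAM J. Matrix Anal. Appl.* 29.

Davies, E. B. and M. Hager (2009). Perturbations of Jordan matrices. *J. Approx. Theory* 156.

Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.

Dedieu, J.-P. and M. Shub (2003). On random and mean exponents for unitarily invariant probability measures on $GL_n(\mathbb C)$. *Astérisque* 287, 1–18.

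Feldheim, O., E. Paquette and O. Zeitouni (2015). Regularization of non-normal matrices by Gaussian noise. *Int. Math. Res. Not.*

Herman, M. (1983). Une méthode pour minorer les exposants de Lyapounov. *Comment. Math. Helv.* 58.

Jain, V., A. Sah and M. Sawhney (2021). On the real Davies' conjecture. *Ann. Probab.* 49.

Karow, M. and D. Kressner (2014). On a perturbation bound for invariant subspaces of matrices. *SIAM J. Matrix Anal. Appl.* 35.

Lyu, H. and R. Wang (2022). Perturbation of invariant subspaces for ill-conditioned eigensystem. arXiv:2203.00068.

Simons, J. R. (2023). Hypothesis testing on invariant subspaces of non-diagonalizable matrices with applications to network statistics. arXiv:2303.18233, version of October 2025.

Stewart, G. W. (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Rev.* 15.

Sun, J.-G. (1991). Perturbation expansions for invariant subspaces. *Linear Algebra Appl.* 153.

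Tyler, D. E. (1981). Asymptotic inference for eigenvectors. *Ann. Statist.* 9.

Vesentini, E. (1968). On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.* (4) 1.

Yu, Y., T. Wang and R. J. Samworth (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.

# Appendices

**Organization.** Appendix A collects three general lemmas. Appendix B proves the results of Section 3, starting with Theorem 2. Appendix C proves Theorem 4. Constants $c,C$ may change between lines and have the dependence stated in the theorem being proved. We often use
$$\delta\le1-b\le\log(1/b)\le\delta/(b\theta).$$

## A. Analytic and probabilistic fundamentals

**Lemma 1.** *Let $E$ have independent centred rows, or columns, $\xi_i$, real or complex, with $\mathbb E\xi_i\xi_i^*\preceq s^2I$. Let $S$ be a deterministic complex matrix with $\tau=s\|S\|_F<1$. Put $D=\det(I-SE)$ and $N=E\operatorname{adj}(I-SE)$. Then $\mathbb ED=1$ and $\mathbb E|D-1|^2\le\tau^2/(1-\tau^2)$. If $\tau\le1/4$ and $X,Y$ are deterministic, then*
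$$\mathbb E\|XEY\|_F^2\le s^2\|X\|_F^2\|Y\|_F^2,\qquad\mathbb E\|X(N-E)Y\|_F^2\le100\,\tau^2s^2\|X\|_F^2\|Y\|_F^2.$$

*Proof.* By transposition it suffices to treat rows. Let $S_i$ be the columns of $S$, and expand $D=\det(I-ES)$ in principal minors. The minor indexed by a set $\mathcal J$ of size $j$ is
$$\sum_\pi\operatorname{sgn}(\pi)\prod_{i\in\mathcal J}\xi_i^{\mathsf T}S_{\pi(i)}.$$
It is linear in each $\xi_i$ with $i\in\mathcal J$, so distinct minors are orthogonal in $L^2$. By independence and Hadamard's inequality, its second moment is at most
$$s^{2j}\Big\|\sum_\pi\operatorname{sgn}(\pi)\bigotimes_{i\in\mathcal J}S_{\pi(i)}\Big\|^2\le s^{2j}j!\prod_{i\in\mathcal J}\|S_i\|^2.$$
Summing over $\mathcal J$, the part of $D$ of degree $j$ in $E$ has $L^2$ norm at most $\tau^j$. This proves the claims about $D$.

For vectors $y,y'$, the matrix determinant lemma gives $y^{\mathsf T}Ny'=D(S)-D(S+y'y^{\mathsf T})$. The part of degree one is $y^{\mathsf T}Ey'$, whose $L^2$ norm is at most $s\|y\|\|y'\|$. By homogeneity we may assume $s\|y\|\|y'\|=\tau$. The remaining parts then have norm at most $\sum_{j\ge2}(\tau^j+(2\tau)^j)\le10\tau^2$. Sum over the rows of $X$ and the columns of $Y$. ∎

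When $D\ne0$ we write $\mathcal T=N/D=E(I-SE)^{-1}$. For $S=Q(z):=(z-M)^{-1}$,
$$D(z)=\frac{\det(z-M-E)}{\det(z-M)},\qquad(z-M-E)^{-1}=Q+Q\mathcal TQ.\tag{A.1}$$
If $|D-1|<1$ on a contour, Rouché's theorem shows that $M$ and $M+E$ have equally many eigenvalues inside it.

Uniform bounds come from the area mean value inequality. If a random function $F$ is holomorphic within distance $h$ of a set $\Gamma$, then
$$\mathbb E\sup_\Gamma\|F\|^2\le(1+\operatorname{diam}\Gamma/h)^2\sup_{\operatorname{dist}(z,\Gamma)<h}\mathbb E\|F(z)\|^2.\tag{A.2}$$

**Lemma 2.** *Let $\zeta=G_2+iG_3$, with $G_2,G_3$ independent standard Gaussian square matrices. For every invertible $S$,*
$$\mathbb P\big(\rho(S\zeta)\ge\|S\|_F/2\big)\ge1/32.$$

*Proof.* We use the case $k=1$ of Dedieu and Shub (2003, Theorem 1). It states that if the law of a random $A\in GL_n(\mathbb C)$ is invariant under left multiplication by unitary matrices, and $\log^+\|A^{\pm1}\|$ are integrable, then $\mathbb E\log\rho(A)$ is at least the top Lyapunov exponent $\mathbb E\log\|Aw\|$. Here $w$ is an independent uniform unit vector.

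Normalize $\|S\|_F=1$ and take $A=\zeta S$, whose spectral radius is $\rho:=\rho(S\zeta)$. Then $\|Aw\|$ has the law of $\|Sg\|$, where $g$ is a column of $\zeta$. The singular value decomposition and concavity of the logarithm give
$$\mathbb E\log\rho\ge\tfrac12\mathbb E\log\|Sg\|^2\ge\tfrac12\mathbb E\log\chi_2^2>0.$$
Hence $\mathbb E\rho\ge1$. By Jensen's formula, $\rho/2$ is at most the $L^2$ norm of $\omega\mapsto\det(I-\omega S\zeta/2)$ on the unit circle. Lemma 1 with $\tau^2=1/2$ gives $\mathbb E\rho^2\le8$. Apply the Paley–Zygmund inequality. ∎

The last lemma is a standard form of Cartan's estimate. Put $c_0=1/24$.

**Lemma 3.** *If $\psi\le8$ is subharmonic on $\{|\varphi|<8\}$ and $\psi(0)=0$, then $\int_{-\pi}^\pi e^{-c_0\psi(\varphi)}\,d\varphi\le C$ for an absolute constant $C$.*

*Proof.* The Green function of the disc satisfies $0\le g(\varphi,w)\le\log(16/|\varphi-w|)$. By the Riesz decomposition,
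$$8-\psi=H+\int_{|w|<4}g(\cdot,w)\,d\mu(w),$$
where $\mu\ge0$ and $H\ge0$ is harmonic on $\{|\varphi|<4\}$. Evaluating at zero gives $H(0)\le8$ and $\mu\{|w|<4\}\le8/\log2<12$. Harnack's inequality bounds $H$ on $[-\pi,\pi]$. By Jensen's inequality, the exponential of $c_0$ times the integral is at most an average of the functions $(16/|\varphi-w|)^{1/2}$. Their integrals over $[-\pi,\pi]$ are uniformly bounded. ∎

## B. Results and proofs for Section 3

### B.1 The resolvent of the observed matrix

**Lemma 4.** *Suppose Assumption 2 holds, $x\le c$ and $x^{1/2}\le\alpha\le1$. Put $\Phi(z)=C\alpha^{-C}(b/|z|)^{cL/\delta}$. There is an event $\mathcal H$ with $\mathbb P(\mathcal H^c)\le\alpha/2$ such that, on $\mathcal G\cap\mathcal H$, we have $\|\tilde M\|\le1+\delta$ and*
$$\sigma\|(z-\tilde\Lambda_J)^{-1}\|_F\le\Phi(z)\quad\text{whenever }b<|z|\le1+2\delta\text{ and }\Phi(z)\le1.$$

*Proof.* Let $M'=M+E'$. Jensen's inequality gives $\mathbb E\|E'\|\le K\epsilon$. Hence $\|M'\|$ and $\|\tilde M\|$ are at most $1+\delta$ outside an event of probability $2Kx\le\alpha/4$. Condition on $E'$ with $\|M'\|\le1+\delta$. Define
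$$u(A)=\sum_{j=1}^{q+1}\log\max\{|\lambda_j(A)|,b\}=\max_{0\le j\le q+1}\big\{\log\rho(\wedge^jA)+(q+1-j)\log b\big\}.$$
This function is continuous, and it is plurisubharmonic because $\log\rho$ is (Vesentini, 1968). Put
$$\ell=L/2\ge8,\qquad B=(q+1)\log\frac{1+2\delta}b,$$
so that $(q+1)\delta\le B\le C\delta$.

*Step 1: rotating the noise.* Let $G_1=G$ and let $G_2,G_3$ be independent copies. For $w\in\mathbb C^3$ put
$$G(w)=\sum_jw_jG_j,\qquad U(w)=u(M'+\sigma G(w)),\qquad\psi=\frac\ell B\Big(U-\max_{\mathbb S^2}U\Big),$$
where $\mathbb S^2$ is the real unit sphere. Let $\gamma=\max_{\mathbb S^2}\|G(w)\|/\sqrt p$ and $\mathcal E=\{\gamma\le e^\ell\}$.

For real orthonormal $y,y'$ and complex $\varphi$, the vector $w=y\cos\varphi+y'\sin\varphi$ satisfies $\|\operatorname{Re}w\|+\|\operatorname{Im}w\|=e^{|\operatorname{Im}\varphi|}$. On $\mathcal E$, for $|\operatorname{Im}\varphi|\le\ell$, we therefore have $\sigma\|G(w)\|\le\epsilon e^{2\ell}=\delta$. All the corresponding values of $U$ lie in one interval of length $B$.

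As a function of $\varphi$, then, $\psi$ is periodic and subharmonic. It is at most $0$ on the real axis and at most $\ell$ on the lines $|\operatorname{Im}\varphi|=\ell$. The maximum principle gives, on $\mathcal E$,
$$\psi(y\cos\varphi+y'\sin\varphi)\le|\operatorname{Im}\varphi|,\qquad|\operatorname{Im}\varphi|\le\ell.\tag{B.1}$$
Take for $y$ a maximizer of $U$ on $\mathbb S^2$ and apply Lemma 3 on each great circle through $y$. Integrating in polar coordinates shows that the average of $e^{-c_0\psi}$ over $\mathbb S^2$ is at most $C$. Rotations of $w$ preserve the law of $G(\cdot)$, the event $\mathcal E$ and the maximum of $U$. Thus
$$\mathbb E\big[e^{-c_0\psi(1,0,0)}\mathbf 1_{\mathcal E}\big]\le C.\tag{B.2}$$

*Step 2: adding complex noise.* Define
$$\Delta(A)=\max_{t\in\mathbb C,\ |t|\le\sinh\ell}\Big\{\frac\ell B\big[u(\tilde M+t\sigma A)-u(\tilde M)\big]-\operatorname{arsinh}|t|\Big\},$$
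a continuous plurisubharmonic function of $A$. Let $\zeta=G_2+iG_3$. The vector $w=(1,t,it)$ has orthogonal real and imaginary parts, of lengths $\sqrt{1+|t|^2}$ and $|t|$. It therefore has the form in (B.1) with $\varphi=i\operatorname{arsinh}|t|$. Also $M'+\sigma G(w)=\tilde M+t\sigma\zeta$. Hence $\Delta(\zeta)\le-\psi(1,0,0)$ on $\mathcal E$.

Off $\mathcal E$, the bound $\|\tilde M+t\sigma\zeta\|\le1+\delta+\delta\gamma e^{-\ell}$ gives $\Delta(\zeta)\le\ell(1+\gamma e^{-\ell})\le2\gamma$. Gaussian concentration of $\|G_j\|$ gives $\mathbb Ee^{2c_0\gamma}\le C$. Together with (B.2), this yields $\mathbb Ee^{c_0\Delta(\zeta)}\le C$.

Let $\mathbb E_\zeta$ denote expectation over $\zeta$ alone. Define $\mathcal H$ by the two norm bounds above and the condition $\mathbb E_\zeta e^{c_0\Delta(\zeta)}\le C/\alpha$. By Markov's inequality, $\mathbb P(\mathcal H^c)\le\alpha/2$.

*Step 3: removing the leading eigenvalues.* Fix an outcome in $\mathcal G\cap\mathcal H$. Put $\zeta'=\tilde R_J^{\mathsf T}\zeta\tilde R_J$ and $\zeta_0=\tilde R_J\zeta'\tilde R_J^{\mathsf T}$. For $|\omega|=1$, the matrix $\zeta_0+\omega(\zeta-\zeta_0)$ has the law of $\zeta$. The sub-mean value inequality in $\omega$ gives $\mathbb E_\zeta e^{c_0\Delta(\zeta_0)}\le C/\alpha$. So $\Delta(\zeta_0)\le s:=C\log(2/\alpha)$ with conditional probability at least $63/64$.

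Adding $t\sigma\zeta_0$ changes only the block $\tilde\Lambda_J$. Therefore
$$u(\tilde M+t\sigma\zeta_0)\ge\log|\det\tilde\Lambda_I|+\log\rho(\tilde\Lambda_J+t\sigma\zeta'),\qquad u(\tilde M)=\log|\det\tilde\Lambda_I|+\log b.$$
When $\Delta(\zeta_0)\le s$, it follows that
$$\frac\ell B\log\frac{\rho(\tilde\Lambda_J+t\sigma\zeta')}b\le s+\operatorname{arsinh}|t|,\qquad|t|\le\sinh\ell.$$
Fix $z$ with $b<|z|\le1+2\delta$ and put $h=(\ell/B)\log(|z|/b)-s$, so that $h\le\ell$. Suppose $h\ge1$. Then $z$ is not an eigenvalue of $\tilde\Lambda_J+t\sigma\zeta'$ for any $|t|<\sinh h$. Equivalently,
$$\rho\big(\sigma(z-\tilde\Lambda_J)^{-1}\zeta'\big)\le1/\sinh h.$$
This has conditional probability at least $63/64$, so it can occur together with the event in Lemma 2. Consequently
$$\sigma\|(z-\tilde\Lambda_J)^{-1}\|_F\le\frac2{\sinh h}\le5e^{-h}=5e^s(b/|z|)^{\ell/B}\le\Phi(z).$$
This inequality no longer involves $\zeta$, so it holds for all such $z$ at once. Finally, $\Phi(z)\le1$ implies $h\ge1$. ∎

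**Lemma 5.** *Let $A$ be real with $\|A\|\le1+\delta$ and with blocks $A_I,A_{IJ},A_J$ as in (2.1). Suppose the eigenvalues of $A_I$ have modulus at least $b$. Let $b\le|z|\le1+2\delta$, and let $z$ be at distance at least $d\in(0,\delta]$ from those eigenvalues. Then*
$$\|(z-A_I)^{-1}\|\le C\delta^{q-1}d^{-q},\qquad\sigma\|(z-A)^{-1}\|_F\le C(\delta/d)^q\big\{x+\sigma\|(z-A_J)^{-1}\|_F\big\}.$$

*Proof.* The first bound is immediate for $q=1$. For $q\ge2$ it follows from Cramer's rule, since $\delta$ is then bounded below. By block inversion, the second follows once we show
$$\|A_{IJ}y\|\le C(\delta\|y\|+\|y'\|),\qquad y'=(z-A_J)y.$$
This is trivial for $q\ge2$. For $q=1$, apply Cauchy–Schwarz to the nonnegative form $(1+\delta)^2I-A^{\mathsf T}A$ and the vectors $(1,0)$ and $(0,y)$. Using $A_Jy=zy-y'$, we obtain
$$b^2|A_{IJ}y|^2\le\{(1+\delta)^2-b^2\}\{(1+\delta)^2\|y\|^2-\|A_Jy\|^2\}\le C\delta\big(\delta\|y\|^2+\|y\|\|y'\|\big).\qquad∎$$

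### B.2 Proof of Theorem 2

Put $\tau_0=c_1\sqrt\alpha$. We choose $c_1$ small, then the constant in $r$ large, and finally the constant $c$ of the theorem small. The last choice ensures $r\le b^{1-\theta/4}\le b+\delta/4$.

*Step 1: a deterministic region.* On $\mathcal G\cap\mathcal H$ the eigenvalues of $\tilde\Lambda_I$ lie in the annulus $\{a\le|z|\le1+\delta\}$. If $q=1$, the eigenvalue is real and lies in one of the two intervals $\pm[a,1+\delta]$. If $q\ge2$, one of $q+1$ equal open sectors contains none of the eigenvalues.

Hence there are a deterministic set $\mathcal I$ and an event $\mathcal G'\subset\mathcal G\cap\mathcal H$, with $\mathbb P(\mathcal G')\ge\alpha/(2q+2)$, on which these eigenvalues lie in $\mathcal I$. The set $\mathcal I$ is one of the intervals if $q=1$, and the annulus with one open sector removed if $q\ge2$. Define
$$\mathcal U=\{z:r\le|z|\le1+2\delta,\ \operatorname{dist}(z,\mathcal I)\ge\delta/L\}.$$
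This set is connected, since each of its points can be rotated within $\mathcal U$ to the ray farthest from $\mathcal I$.

*Step 2: the sample resolvent.* On $\mathcal G'$,
$$\sigma\|(z-\tilde M)^{-1}\|_F<\tau_0/2\qquad\text{for all }z\in\mathcal U.\tag{B.3}$$
Indeed, for $|z|\le b+\delta/2$, Lemmas 4 and 5 bound the left side by $C(x+\Phi(r))$. The choice of $r$ makes $\Phi(r)$ an arbitrarily small multiple of $\tau_0$. For $|z|\ge b+\delta/2$ they give the bound $CL^q\alpha^{-C}x^{c'}$, with $c'>0$ fixed. This is below $\tau_0/2$ by the choice of $c$.

*Step 3: the population resolvent.* The function $\tau(z)=\sigma\|Q(z)\|_F$ is continuous with values in $(0,\infty]$. On $|z|=1+2\delta$ it is at most $x/2<\tau_0$. Suppose $\tau\ge\tau_0$ somewhere in $\mathcal U$. By connectedness, $\tau(z_*)=\tau_0$ at some deterministic $z_*\in\mathcal U$.

Apply Lemma 1 to $\tilde E$ and $S=Q(z_*)$. Outside an event of probability $C\tau_0^2$, we have $|D|\ge1/2$ and $\|QNQ\|_F\le\|Q\|_F/4$. By (A.1), the bound (B.3) then fails at $z_*$. Hence $\mathbb P(\mathcal G')\le Cc_1^2\alpha$, a contradiction for small $c_1$. We conclude that $\tau<\tau_0$ on $\mathcal U$.

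*Step 4: counting eigenvalues.* Let $\Gamma$ be the positively oriented boundary of the $\delta/8$-neighbourhood of $\mathcal I$. Its length and diameter are at most $C\delta$, and its $\delta/16$-neighbourhood lies in $\mathcal U$. By Lemma 1 and (A.2),
$$\mathbb P\big(\sup_\Gamma|D-1|\ge1\big)\le C\tau_0^2<\mathbb P(\mathcal G').$$
Rouché's theorem therefore applies at some outcome in $\mathcal G'$, and $M$ has exactly $q$ eigenvalues inside $\Gamma$. Since $\mathcal U$ contains no eigenvalue of $M$, these lie within $\delta/L$ of $\mathcal I$, and all others have modulus below $r$.

Finally, $(z-\Lambda_J)^{-1}=R_J^{\mathsf T}Q(z)R_J$ gives the resolvent bound on $|z|=r$. The maximum principle extends it to $|z|\ge r$. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* There is nothing to prove if $\mathbb P(\mathcal G)\le\alpha$. If $x>c$ or $\alpha<x^c$, then $C\alpha^{-C}\varrho\ge\sqrt q$ for large $C$. We may thus assume the hypotheses of Theorem 2, with $c$ as small as needed, and retain $\mathcal I$ and $\Gamma$ from its proof.

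*Step 1: interpolation.* The logarithm of $\sigma\|(z-\Lambda_J)^{-1}\|_F$ is subharmonic for $|z|>r$. It is at most $0$ on $|z|=r$. Since $\|\Lambda_J\|\le1$, it is at most $\log(xL)$ on $|z|=1+\delta/L$. For $\theta/2\le\beta\le1$,
$$\frac{\log(b^{1-\beta}/r)}{\log\{(1+\delta/L)/r\}}\ge\beta-\frac{C\log(2/\alpha)}L.$$
Hadamard's three circles theorem and the maximum principle give
$$\sigma\|(z-\Lambda_J)^{-1}\|_F\le C\alpha^{-C}(xL)^\beta,\qquad|z|\ge b^{1-\beta}.\tag{B.4}$$
Note that $b^{1-3\theta/4}\le a-\delta/4$. By Lemma 5, whenever $a-\delta/4\le|z|\le1+2\delta$ and $\operatorname{dist}(z,\mathcal I)\ge\delta/16$,
$$\|(z-\Lambda_I)^{-1}\|\le C/\delta,\qquad\tau(z)\le\bar\tau:=C\alpha^{-C}(xL)^{3\theta/4}.$$
Taking $c$ small makes $\bar\tau/\sqrt\alpha$ as small as we wish.

*Step 2: reduction to first order.* Apply Lemma 1 and (A.2) to $E$. Outside an event of probability $\alpha/2$, uniformly on $\Gamma$,
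$$|D-1|+\|QER_I\|_F\le C\bar\tau/\sqrt\alpha,\qquad\|Q(\mathcal T-E)R_I\|_F\le C\bar\tau^2/\alpha.$$
Thus $\hat M$ has exactly $q$ eigenvalues inside $\Gamma$. In case 1, on $\mathcal G$, that eigenvalue is the leading one because its modulus exceeds $b$. In case 2 the bound on $D-1$ also holds on the circle $|z|=a-\delta/8$, so again these are the leading eigenvalues.

Let $\hat P$ be their spectral projector. By (A.1),
$$\hat PR_I=R_I+\frac1{2\pi i}\oint_\Gamma Q\mathcal TR_I(z-\Lambda_I)^{-1}\,dz.$$
The second term has norm at most $1/2$. Hence $\hat PR_I$ spans $\mathcal S_I(\hat M)$, and $\mathrm{err}\le2\|R_J^{\mathsf T}\hat PR_I\|_F$. Replace $\mathcal T$ by $E$ and use $R_J^{\mathsf T}Q=(z-\Lambda_J)^{-1}R_J^{\mathsf T}$. This gives
$$\mathrm{err}\le2\|X_1\|_F+C\bar\tau^2/\alpha,\qquad X_1=\sum_{n\ge0}\Lambda_J^nR_J^{\mathsf T}ER_I\Lambda_I^{-n-1}.$$
The remainder is at most $C\alpha^{-C}\varrho$. By Markov's inequality it remains to prove $\mathbb E\|X_1\|_F\le C\alpha^{-C}\varrho$.

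*Step 3: case 1.* Here $X_1=(\lambda-\Lambda_J)^{-1}R_J^{\mathsf T}ER_I$ with $|\lambda|\ge a-\delta/L$. Use Lemma 1 and (B.4) with $\beta=\theta-C/L$.

*Step 4: case 2.* Write $A=\Lambda_J$ and $d_n=\sigma^2\|A^n\|_F^2$. Then $d_0\le\epsilon^2$, and Theorem 2 with Cauchy's formula gives $d_n\le r^{2n}$. The sequence is convex, because $\|A\|\le1$ and
$$d_n-2d_{n+1}+d_{n+2}=\sigma^2\operatorname{tr}\big[(I-A^{\mathsf T}A)A^n(I-AA^{\mathsf T})(A^n)^{\mathsf T}\big]\ge0.$$
Let $m\asymp L$ be the least integer with $b^m\le x/\sqrt L$. Then $r^m\le C\alpha^{-C}b^m$. For $n\le m$, convexity gives
$$d_n\le d_m+\frac{m-n}m\,d_0\le C\alpha^{-C}(1+m-n)b^{2m}.$$
Put $a_1=a-\delta/L$, so that $a_1^{-m}\le Ca^{-m}$. The Schur form of $\Lambda_I^{-1}$ gives $\|\Lambda_I^{-n}\|_F\le Cn^{q-1}a_1^{-n}$. Therefore
$$\mathbb E\|X_1\|_F\le C\sum_{n\ge0}(n+1)^{q-1}a_1^{-n}\sqrt{d_n}\le C\alpha^{-C}m^{q-1}(b/a)^m.$$
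The last step uses that the bounds on the terms decay geometrically on both sides of $n=m$, since $a<1$ and $r/a_1\le1-c$. Finally, $(b/a)^m=b^{m\theta}\le(x/\sqrt L)^\theta$. ∎

*Proof of Corollary 1.* We may assume $\epsilon$ is small. Outside an event of probability $C\epsilon$, we have $\|\tilde M\|\le1+\eta/2$. If the observed gap is at least $\eta$, the pair $(\min\{|\lambda_q(\tilde M)|,1\},|\lambda_{q+1}(\tilde M)|)$ then lies in the compact set $\{(s,t):0\le t\le s-\eta/2,\ s\le1\}$. The function $1-\log s/\log t$ is continuous there, with value $1$ at $t=0$.

By compactness, there are finitely many pairs $0<b<a<1$ such that every such outcome belongs to the event $\mathcal G$ of a pair with $\theta>\tilde\theta-\eta/2$. Apply Theorem 1(2) to each pair, with $\alpha=\epsilon^c$ and $c$ small. ∎

### B.4 Proof of Theorem 3

Write $\varrho=x^\theta L^{q-1-\theta/2}$. Let $n\asymp L$ be the largest integer with $b^n\ge C_1x/\sqrt L$, where $C_1$ is a large constant, and put $k=\lfloor(p-q)/n\rfloor$. Then $\sigma\sqrt k\asymp x/\sqrt L\asymp b^n/C_1$.

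Let $J_n$ be the $n\times n$ lower shift, and put $a'=a+1/L$ and $\Lambda=a'I_q+\frac{1-a}2J_q^{\mathsf T}$. For $h\in\{0,\sigma/5\}^k$ define
$$M_h=\begin{bmatrix}\Lambda&0\\H_h&I_k\otimes J_n\end{bmatrix}\oplus0,\qquad H_h=(h\otimes e_1)e_1^{\mathsf T},$$
where the zero block has size less than $n$. The ranges of $H_h$ and $I_k\otimes J_n$ are orthogonal, and $\|\Lambda\|^2+\|H_h\|^2\le1$ for small $x$. Hence $\|M_h\|\le1$.

*The gap is observed.* For $|z|<1$ we have $\|z^n(z-J_n)^{-1}\|_F\le(1-|z|^2)^{-1}$. Thus $F(z)=z^n(z-M_h)^{-1}$ is holomorphic on $|z|<a'$, with
$$\sigma\|F(z)\|_F\le C\sigma\sqrt k\,(a'-|z|)^{-q}.$$
Apply Lemma 1 to $S=tb^{-n}F(z)$ for $|z|\le(a+b)/2$ and $|t|\le2$. There $\tau\le C/C_1$. For large $C_1$, the mean value inequality in both variables shows that, with probability at least $0.95$,
$$|\det(I-tb^{-n}F(z)\sigma G)-1|<1\qquad\text{for all }|z|=b,\ |t|=1.$$
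Setting $t=(b/z)^n$ and using Rouché's theorem, $\hat M$ has exactly $p-q$ eigenvalues in $|z|<b$.

Within distance $1/(2L)$ of the circle $|z|=a$, we have $\sigma\|(z-M_h)^{-1}\|_F\le CL^qx^\theta$. By Lemma 1 and (A.2), $\hat M$ also has exactly $p-q$ eigenvalues in $|z|<a$, except with probability $CL^{2q+2}x^{2\theta}$. So $\mathbb P(\mathcal G)\ge0.9$ for every $h$.

*The subspaces are separated.* The subspace $\mathcal S_I(M_h)$ is the graph of
$$X_h=\sum_{i=1}^n(I_k\otimes J_n)^{i-1}H_h\Lambda^{-i}.$$
The last row of its $j$th block is $h_je_1^{\mathsf T}\Lambda^{-n}$, and $\|e_1^{\mathsf T}\Lambda^{-n}\|\asymp n^{q-1}a^{-n}$. Also $\sigma\sqrt k\,n^{q-1}a^{-n}\asymp\varrho$ and $\|X_h\|_F\le C\varrho\le1$. If $h$ and $h'$ differ in $j$ coordinates, then
$$\|\sin\Theta(\mathcal S_I(M_h),\mathcal S_I(M_{h'}))\|_F\ge\tfrac12\|X_h-X_{h'}\|_F\ge c\varrho\sqrt{j/k}.$$

*Assouad's argument.* Draw $h$ uniformly, and let $\hat h$ index the subspace $\mathcal S_I(M_{\hat h})$ nearest to $\hat{\mathcal S}$. Each $h_j$ affects only one entry of $\hat M$, so
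$$\mathbb P(\hat h_j\ne h_j)\ge\mathbb P(N(0,1)>0.1)>0.46.$$
At least $k/8$ coordinates are therefore wrong with probability at least $(0.46-1/8)/(7/8)>0.38$. By the triangle inequality, the error of $\hat{\mathcal S}$ is then at least $c\varrho$. Intersecting with $\mathcal G$ leaves probability above $1/4$ on average over $h$, and hence for some $h$. ∎

## C. Results and proofs for Section 4

### C.1 A local expansion

Both parts of Theorem 4 use the same expansion. We take $\|\upsilon\|\asymp1$. Put $S(z)=R_J(z-\Lambda_J)^{-1}R_J^{\mathsf T}$, and suppose that on $|z-\lambda|\le3\eta$, with $\eta\le1$,
$$\sigma\|S(z)\|\le\nu,\qquad\sigma\|S(z)\|_F\le\tau,\qquad\sigma\le\nu\le\tau=o(\eta).\tag{C.1}$$
Let $\mathcal T=E(I-SE)^{-1}$. For deterministic holomorphic $X(z)$ and $Y(z)$, Lemma 1 and (A.2) give, uniformly on $|z-\lambda|\le2\eta$,
$$\|X\mathcal TY\|_F=O_p(\sigma\mu),\qquad\|X(\mathcal T-E)Y\|_F=O_p(\tau\sigma\mu),\tag{C.2}$$
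where $\mu$ is the supremum of $\|X\|_F\|Y\|_F$ over the larger disc. At $z=\lambda$, one may use the value at $\lambda$ in place of $\mu$. By Cauchy's formula, a derivative on $|z-\lambda|\le\eta$ costs a factor $1/\eta$.

Define
$$\hat S=S+S\mathcal TS=R_J(z-R_J^{\mathsf T}\hat MR_J)^{-1}R_J^{\mathsf T},\qquad w=v+\hat SEv=v+S\mathcal Tv,$$
$$\phi=z-v^{\mathsf T}\hat Mw,\qquad g=v+\hat S^{\mathsf T}\hat M^{\mathsf T}v,\qquad f=\upsilon^{\mathsf T}w,\qquad h=\hat S^{\mathsf T}\upsilon.$$
Then $(z-\hat M)w=\phi v$, $Ew=\mathcal Tv$ and $E\hat S=\mathcal TS$. Differentiation gives $w'=-\hat Sw$ and $\phi'=g^{\mathsf T}w$. By (C.2),
$$\begin{gathered}\|w-v\|=O_p(\tau),\qquad\|\hat S\|_F=O_p(\tau/\sigma),\\|f|+|\phi-(z-\lambda)|=O_p(\nu),\qquad\|g\|+\|h\|=O_p(\nu/\sigma).\end{gathered}\tag{C.3}$$
With probability tending to one, $\phi$ therefore has exactly one zero in $|z-\lambda|<\eta$. It is real by conjugate symmetry. In both applications it is the leading eigenvalue $\hat\lambda$. We have $\hat\lambda-\lambda=O_p(\nu)$ and $\phi'(\hat\lambda)=1+o_p(1)$. Up to sign, $\hat v=w(\hat\lambda)/\|w(\hat\lambda)\|$.

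Put $\upsilon_1=\upsilon-(\upsilon^{\mathsf T}\hat v)\hat v$. The vector $\hat h$ of Section 4 is the unique solution of
$$\hat h^{\mathsf T}\hat v=0,\qquad\hat h^{\mathsf T}(\hat\lambda-\hat M)=\upsilon_1^{\mathsf T}.$$
At $z=\hat\lambda$ we have $\hat S(\hat\lambda-\hat M)=I-wv^{\mathsf T}$, as one checks on $w$ and on the columns of $R_J$. It follows that $g^{\mathsf T}(\hat\lambda-\hat M)=0$. Substitution now shows that
$$\hat h=\hat S^{\mathsf T}\upsilon_1+(\upsilon_1^{\mathsf T}w'/\phi')\,g.$$
Since $|\upsilon^{\mathsf T}\hat v|\le|f(\hat\lambda)|$, the bounds (C.3) give
$$\hat h=h(\hat\lambda)+(1+o_p(1))f'(\hat\lambda)g(\hat\lambda)+O_p\big(|f(\hat\lambda)|\tau/\sigma\big).\tag{C.4}$$

### C.2 Proof of Theorem 4(1)

It suffices to consider subsequences on which $\mathbb P(\mathcal G)$ is bounded away from zero. Theorem 2 then applies with $r\to b$. By Step 2 of the proof of Theorem 1, with probability tending to one $\hat M$ has exactly one eigenvalue outside the circle $|z|=a-\delta/8$.

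The condition $a^2>b$ means $\theta>1/2$. Choose $\beta\in(1/2,\theta)$. Theorem 2 and $\|\Lambda_J\|\le1$ give
$$\sigma\|\Lambda_J^n\|\le\min\{\sigma,r^n\}\le\sigma^\beta r^{(1-\beta)n},\qquad\sigma\|\Lambda_J^n\|_F\le\epsilon^\beta r^{(1-\beta)n}.$$
Since $b^{1-\beta}<a$, summing the resolvent series proves (C.1) for a small fixed $\eta$, with $\nu=C\sigma^\beta$ and $\tau=C\epsilon^\beta$. In particular $\nu^2=o(\sigma)$.

We have $h_0=S(\lambda)^{\mathsf T}\upsilon$. Since $\upsilon\perp v$ and $\|\lambda-\Lambda_J\|\le2$, it satisfies $\|h_0\|\ge\|\upsilon\|/2$. By (C.2) at $z=\lambda$, together with (C.3) and (C.4),
$$f(\hat\lambda)=f(\lambda)+O_p(\nu^2)=h_0^{\mathsf T}Ev+o_p(\sigma\|h_0\|),$$
$$\hat h=h_0+O_p\big(\tau\|h_0\|+\nu^2/\sigma\big)=h_0+o_p(\|h_0\|).$$
Also $\hat v=v+o_p(1)$. Because $\sigma^2I\preceq\Omega\preceq K^2\sigma^2I$, we have $\mathrm{se}(h_0,v)\asymp\sigma\|h_0\|$, and $\mathrm{se}(\hat h,\hat v)/\mathrm{se}(h_0,v)\to1$ in probability. The claim follows. ∎

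### C.3 Proof of Theorem 4(2)

Choose $a'>a$ and $b'<b$ with $a'^2<b'$, and put $\kappa=\sqrt{1-a'^2}$. On a basis $e_0,\dots,e_n$ define
$$Me_0=a'e_0,\qquad Me_i=e_{i+1}\ \ (1\le i<n),\qquad Me_n=\kappa e_0.$$
Let $\sigma=b'^n$ and $n\to\infty$. Then $\|M\|=1$, $\lambda=a'$, $v=e_0$ and $\epsilon\to0$. Near the circles $|z|=a$ and $|z|=b$, we have $\sigma\|Q(z)\|_F\to0$ uniformly. Lemma 1, (A.2) and Rouché's theorem give $\mathbb P(\mathcal G)\to1$.

Put
$$y=S(a')^{\mathsf T}e_n=\sum_{i=1}^na'^{\,i-1-n}e_i,\qquad s=\kappa\sigma\|y\|\asymp(b'/a')^n,\qquad Y=\frac{y^{\mathsf T}Ge_0}{\|y\|}.$$
Then $Y$ is standard normal, and both $s$ and $\sigma/s^2$ tend to zero exponentially. Condition (C.1) holds with $\eta=1/n$ and $\nu=\tau=Cs$. Take $z_0=a'-4s$ and $\upsilon=e_{n-1}-z_0e_n$, so that $H_0$ holds.

The last row of $R_J^{\mathsf T}(z-\hat M)\hat S=R_J^{\mathsf T}$ gives
$$\upsilon^{\mathsf T}\hat S=(z-z_0)e_n^{\mathsf T}\hat S-e_n^{\mathsf T}-e_n^{\mathsf T}\mathcal TS.$$
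With $w_n=e_n^{\mathsf T}w$ we therefore have, uniformly on $|z-a'|\le2/n$,
$$h=(z-z_0)\hat S^{\mathsf T}e_n+O_p(1),\qquad f=(z-z_0)w_n+O_p(\sigma),\qquad\phi=z-a'-\kappa w_n+O_p(\sigma).$$
By (C.2) and $\hat\lambda-a'=O_p(s)$, at $z=\hat\lambda$,
$$\kappa w_n=s(Y+o_p(1)),\quad w_n'=O_p(ns),\quad\hat S^{\mathsf T}e_n=y+o_p(\|y\|),\quad g=\kappa y+o_p(\|y\|).$$
The equation $\phi(\hat\lambda)=0$ yields $\hat\lambda-z_0=s(Y+4+o_p(1))$. Hence
$$\kappa f(\hat\lambda)=s^2\{Y(Y+4)+o_p(1)\},\qquad\kappa f'(\hat\lambda)=s(Y+o_p(1)).$$
Since $s\|y\|=s^2/(\kappa\sigma)\to\infty$, expansion (C.4) gives $\hat h=s(2Y+4)y+o_p(s\|y\|)$. Here $\mathrm{se}(\hat h,\hat v)=\sigma\|\hat h\|$, so $|t|$ has the stated limit.

The limit exceeds $1.96$ whenever $|Y+2|<0.84$ or $Y>2.77$. These events have total probability greater than $0.12$. ∎
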